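\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gu}{\gamma_{\uparrow}}
\newcommand{\gd}{\gamma_{\downarrow}}

\begin{document}

\title{An Order-Tight Stability Threshold on Packet-Length Variation for Periodic Flows in Rate-Limited FIFO Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In IEEE TSN and IETF DetNet, a source is specified by a number of packets per interval, and packet lengths are free within a range. At a single FIFO node, the known worst cases use packets of maximum length. We show that, in a network, the variation of the lengths can decide whether any delay bound exists. We consider periodic flows, which send a fixed number of packets in every interval, and FIFO nodes that offer a rate-latency service curve and whose output is shaped at the same rate. Let paths have at most $H$ hops, let $\rho<1$ bound the load computed with maximum lengths, and let the lengths within a flow differ by a factor of at most $1+\delta$. We prove that delays are bounded, for every topology and every network size, if $\delta\le 2\sqrt3\,\ln(1/\rho)/(H+1)$. The proof does not give a numerical delay bound. Conversely, for every $\rho_0\in(0,1)$ there is a constant $C$ such that, for $\rho\ge\rho_0$ and $H\ge C$, some network with $\delta\le C(1-\rho)/H$ has a trace whose delays grow linearly with time. In this trace, nodes use the latency that their service curves allow. In this range of parameters, the critical variation is therefore of order $(1-\rho)/H$. In particular, with long enough paths, shortening some packets by an arbitrarily small fraction can destabilize a stable network at an arbitrarily small load.
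\end{abstract}

\section{Introduction}\label{sec:intro}

Time-sensitive networks must guarantee a bound on the delay of every packet. The guarantee rests on a contract with each source. In IEEE Time-Sensitive Networking (TSN) and IETF Deterministic Networking (DetNet), this contract gives a number of packets per interval and a maximum packet length \cite{ieee,rfc}. DetNet also lets a source declare a minimum number of packets and a minimum length. For one FIFO node, Mohammadpour, Stai and Le Boudec \cite{msl} derived a delay bound directly from packet-level constraints and proved it tight for Lipschitz service curves. Their worst-case traces use greedy sources and packets of maximum length. To benefit from the bound at later hops, they suggest restoring the packet-level constraint by re-shaping.

However, re-shaping requires per-flow state inside the network, and one would like to know when the contract at the source is enough. The first question is stability, namely, whether a finite delay bound exists at all. Two extreme cases are known. If sources are only bounded from above, a FIFO network can be unstable at an arbitrarily small load \cite{andrews09}. If sources and nodes have exactly constant bit rates, every FIFO network with load below one is stable \cite{bramson}. Periodic flows lie between these cases: their packet rate is constant, but their bit rate varies with the packet lengths.

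We determine, up to a constant factor, how much variation can be tolerated. Our nodes are \emph{rate-limited}: they offer a rate-latency service curve, and their output is shaped at the same rate. Let $H$ bound the number of hops, let $\rho$ bound the load, and let the \emph{spread} $\delta$ bound $L^{\max}_f/L^{\min}_f-1$ for every flow $f$. Theorem~\ref{thm:stable} states that every network of such nodes with periodic flows is stable if $\rho<1$ and
\begin{equation}\label{eq:cond}
\delta\le \frac{2\sqrt3\,\ln(1/\rho)}{H+1}.
\end{equation}
The condition does not involve the topology, the number of flows, the periods or the latencies. Theorem~\ref{thm:unstable} states that, for $\rho$ bounded away from zero and $H$ large enough, a spread of order $(1-\rho)/H$ can already cause instability. It follows that no positive spread is safe for all path lengths, whatever the load. It also follows that packets of maximum length are not the worst case in a network: they can give bounded delays where slightly shorter packets give unbounded ones.

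For stability, we assign a cost to each visit of a bit to a backlogged node, and we add these costs once by node and once by path. For instability, we construct a network in which flows gradually compress one another into pulses and are then gradually restored to a constant rate. Over $H$ hops, the mechanism needs only rate corrections of order $(1-\rho)/H$, and packet lengths can supply them.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:sys} gives the model. Section~\ref{sec:stable} establishes the stability condition, and Section~\ref{sec:tight} shows that its order cannot be improved. Section~\ref{sec:compare} combines the two results, Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Related Works}\label{sec:related}

Network calculus derives delay bounds from arrival and service curves \cite{lbt}. Packet-level constraints are treated in \cite{msl} and more recently by Jiang \cite{jiang}, who shows that their parameters can deteriorate from hop to hop and suggests that re-shaping may be necessary. Interleaved regulators \cite{specht,lb18} perform such re-shaping with per-flow state.

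Without re-shaping, Charny and Le Boudec \cite{charny} give an explicit delay bound for every topology when the load is below $1/(H-1)$. The threshold is somewhat higher when input lines have limited rates. Other sufficient conditions depend on the particular network. They compare packet spacing with the number of interfering flows \cite{chlamtac,rizzo}, or they solve a fixed-point or linear problem \cite{bouillard18,bouillard20,thomas}. On the negative side, Andrews showed that FIFO networks with fixed token-bucket flows can be unstable \cite{andrews04}, even at an arbitrarily small load \cite{andrews09}. All of these works bound the sources from above only. The positive results thus draw no benefit from a minimum source rate, and the negative results do not have to respect one.

The closest work is that of Bramson \cite{bramson}. He used an entropy function to prove that subcritical FIFO fluid networks with constant arrival rates are stable when service rates depend only on the node. The case $\delta=0$ of Theorem~\ref{thm:stable} is a deterministic form of his result, and we do not claim it as new. The first two parts of our cost \eqref{eq:cost} are inspired by his entropy balance. When rates vary, every source adds a positive term to that balance, so a direct perturbation gives a tolerance that shrinks with the size of the network. The third part of the cost, together with the path inequality of Lemma~\ref{lem:path}, removes this dependence. Proposition~\ref{pro:fluid} shows that the remaining dependence on $H$ is necessary. The reduction of stability to fluid limits is a standard method; see \cite{dai}, and \cite{gamarnik} for deterministic arrivals. We prove the version that we need.

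\section{System Model and Definitions}\label{sec:sys}

\subsection{Network and Nodes}

A network has finitely many nodes and flows. Flow $f$ follows a fixed path of $H_f\le H$ distinct nodes, and every node carries at least one flow. Paths are otherwise arbitrary and may create cyclic dependencies. The network is lossless and is empty at time $0$.

Let $A_{f,0}(t)$ be the number of bits emitted by flow $f$ before time $t$. For $1\le h\le H_f$, let $A_{f,h}(t)$ be the number of its bits that have left its $h$-th node, and entered the next one if any, before time $t$. All bits of a packet are counted at the same instant. We write $A_j$ and $D_j$ for the total input and output of node $j$. Its backlog is $Q_j=A_j-D_j$, and $Z=\sum_jQ_j$ is the total backlog.

Every node $j$ is a \emph{rate-limited FIFO node} with some rate $R_j>0$. This means that, for a finite latency $T$:
\begin{itemize}
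\item[(N1)] packets leave in their order of arrival;
\item[(N2)] for every $t$ there is $s\le t$ with $D_j(t)\ge A_j(s)+R_j[t-s-T]^+$;
\item[(N3)] $D_j(t)-D_j(s)\le R_j(t-s+T)$ for all $s\le t$.
\end{itemize}
Here $[x]^+=\max(x,0)$. Condition (N2) is a rate-latency service curve, and (N3) is a shaping curve with the same rate. A work-conserving link of rate $R_j$ satisfies both. So does a queue with a credit-based shaper, when there are no gates and no unshaped traffic of higher priority; $R_j$ is then the idle slope \cite{azua}. Bounded order-preserving propagation and processing delays can be included in $T$.

\subsection{Periodic Flows}

Flow $f$ is \emph{periodic} if, from a given start time on, it emits exactly $K_f$ packets in each of the consecutive intervals of duration $\tau_f$. Packet lengths are arbitrary real numbers in $[L_f^{\min},L_f^{\max}]$. The rate reserved for the flow is $r_f=K_fL_f^{\max}/\tau_f$.

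The network has \emph{spread} at most $\delta$ if $L_f^{\max}\le(1+\delta)L_f^{\min}$ for all $f$. In that case there is a finite $b$ such that, for all $f$ and $0\le s\le t$,
\begin{equation}\label{eq:source}
\frac{r_f}{1+\delta}(t-s)-b\;\le\; A_{f,0}(t)-A_{f,0}(s)\;\le\; r_f(t-s)+b .
\end{equation}
The load of node $j$ is $\rho_j=\sum_{f\ni j}r_f/R_j$, where the sum is over the flows that cross $j$. The network has \emph{load} at most $\rho$ if $\rho_j\le\rho$ for all $j$. The load is thus computed with maximum packet lengths.

\subsection{Stability}

A \emph{trace} is any evolution of the network that satisfies the constraints on sources and nodes. The network is \emph{stable} if one finite number bounds the end-to-end delay of every packet in every trace.

The \emph{critical spread} $\delta^*(H,\rho)$ is the supremum of the values $\delta$ for which every network with periodic flows, at most $H$ hops, load at most $\rho$ and spread at most $\delta$ is stable.

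\subsection{Fluid Traces}

A \emph{fluid trace} on a time interval is a family of nondecreasing Lipschitz functions $A_{f,0}\ge A_{f,1}\ge\dots\ge A_{f,H_f}$ with the following properties. Statements about derivatives hold almost everywhere.
\begin{itemize}
\item[(F1)] $r_f/(1+\delta)\le A_{f,0}'\le r_f$.
\item[(F2)] $D_j'\le R_j$, with equality when $Q_j>0$.
\item[(F3)] If $j$ is the $h$-th node of $f$ and $D_j(t')=A_j(t)$, then $A_{f,h}(t')=A_{f,h-1}(t)$.
\end{itemize}
In a fluid trace, nodes are therefore ideal constant-rate FIFO servers. We call an increasing function \emph{bi-Lipschitz} if its difference quotients lie between two positive constants. Such functions and their inverses preserve null sets, so the chain rule and changes of variable apply to them.

\section{A Stability Condition for Every Topology}\label{sec:stable}

Throughout this section, the sources satisfy \eqref{eq:source} and the load is at most $\rho\in(0,1)$. We first turn instability into a fluid trace with an infinite past.

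\begin{lemma}\label{lem:limit}
If the network is not stable, it has a fluid trace on $(-\infty,0]$ with $Z\le2$ and $Z(0)=1$. In this trace, the functions $A_{f,h}$ and $\varphi_j(t)=t+Q_j(t)/R_j$ are bi-Lipschitz, and
\begin{equation}\label{eq:phi}
\varphi_j'=A_j'/R_j\ \text{ when }Q_j>0,\qquad \varphi_j'=1\ \text{ when }Q_j=0 .
\end{equation}
Moreover, if $j$ is the $h$-th node of $f$ and $\varphi_j(t)\le0$, then
\begin{equation}\label{eq:fifo}
A_{f,h}(\varphi_j(t))=A_{f,h-1}(t).
\end{equation}
\end{lemma}
Appendix~\ref{app:limit} gives the proof.

We describe this trace by the passage times of individual bits. The bit of flow $f$ with label $m$ is emitted at time $t_0(m)=A_{f,0}^{-1}(m)$. If $t_{h-1}(m)\le0$, it \emph{visits} the $h$-th node $j$ of its path at that time, and we set $t_h(m)=\varphi_j(t_{h-1}(m))$. The visit is \emph{busy} if $Q_j(t_{h-1}(m))>0$. By \eqref{eq:fifo}, the bit that visits this node at time $t$ has label $m=A_{f,h-1}(t)$.

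Define the \emph{spacing} of the bit after $h$ hops as $z_h=r_f\,t_h'(m)$. A small spacing means that the flow is locally compressed. All spacings lie between two positive constants and, for a visit at time $t$,
\begin{equation}\label{eq:z}
1\le z_0\le1+\delta,\qquad z_h=z_{h-1}\,\varphi_j'(t),\qquad z_{h-1}\dd m=r_f\dd t .
\end{equation}
In particular, only busy visits change the spacing. Let
\[
\kappa=\frac1{1+\delta/2},\qquad \lambda=\frac{3\ln(1/\rho)}{(H+1)^2}.
\]
The \emph{cost} of a busy visit is
\begin{equation}\label{eq:cost}
\Big(\frac{z_{h-1}}{z_h}-1\Big)+\kappa\,(z_h-z_{h-1})+\lambda\ln\frac{z_h}{\rho},
\end{equation}
and other visits have cost zero. The total cost of a set of visits is obtained by integrating over $m$ and summing over flows and hops. The next two lemmas bound it from above at each node and from below along each path.

\begin{lemma}\label{lem:node}
For $s<0$, the total cost of the visits to node $j$ during $[s,0]$ is at most $(1-\kappa\rho_j)\big(Q_j(s)-Q_j(0)\big)$.
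\end{lemma}
\begin{proof}
Let $B=\{t\in[s,0]:Q_j(t)>0\}$. By \eqref{eq:phi}, $\sum_{f\ni j}\dd m=R_j\varphi_j'\dd t$ on $B$, and
\[
R_j\int_B(1-\varphi_j')\dd t=Q_j(s)-Q_j(0).
\]
The first part of \eqref{eq:cost} equals $1/\varphi_j'-1$, so its total is $Q_j(s)-Q_j(0)$. By \eqref{eq:z}, $(z_h-z_{h-1})\dd m=r_f(\varphi_j'-1)\dd t$. The total of the second part is therefore $-\kappa\rho_j(Q_j(s)-Q_j(0))$. Finally, on $B$,
\[
\sum_{f\ni j}z_h\dd m=\rho_jR_j\varphi_j'\dd t\le\rho\sum_{f\ni j}\dd m .
\]
Since $\ln(z_h/\rho)\le z_h/\rho-1$, the total of the third part is at most zero.
\end{proof}

\begin{lemma}\label{lem:path}
Assume \eqref{eq:cond}. Then
\[
\eta:=\lambda\ln\frac1\rho-\frac{\lambda^2(H+1)(2H+1)}{12}-\frac{\delta^2}{8}>0 .
\]
Furthermore, for all $0\le k\le H$, $z_0\in[1,1+\delta]$ and $z_1,\dots,z_k>0$, the sum of \eqref{eq:cost} over $h=1,\dots,k$ is at least $k\eta$.
\end{lemma}
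Appendix~\ref{app:path} gives the proof. The reason is that the third part of the cost is negative only when the spacing is below $\rho$. A bit starts with a spacing of at least $1$, and compressing it that much within $H$ hops costs more in the first two parts than it saves in the third.

\begin{theorem}\label{thm:stable}
Consider a network of rate-limited FIFO nodes, with any topology, at most $H$ hops per flow and load at most $\rho\in(0,1)$. Assume that the flows are periodic with spread at most $\delta$ or, more generally, that they satisfy \eqref{eq:source}. If
\[
\delta\le\frac{2\sqrt3\,\ln(1/\rho)}{H+1},
\]
then the network is stable.
\end{theorem}
\begin{proof}
Assume the contrary and take the fluid trace of Lemma~\ref{lem:limit}. For $s<0$, let
\[
M(s)=\sum_j\int_s^0 1_{\{Q_j(t)>0\}}A_j'(t)\dd t
\]
be the volume of busy visits during $[s,0]$.

Consider a bit emitted during $[s,0]$. Its visits during $[s,0]$ form an initial part of its path. Delete the visits that are not busy, as they do not change the spacing. By Lemma~\ref{lem:path}, the cost of this bit is at least $\eta$ times its number of busy visits.

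Every other bit with a visit during $[s,0]$ is in the network at time $s$. These bits have volume at most $Z(s)$, and each makes at most $H$ visits, of bounded cost. The total cost during $[s,0]$ is thus at least $\eta M(s)-C_0Z(s)$, where $C_0$ does not depend on $s$. Since $1-\rho\le1-\kappa\rho_j\le1$, Lemma~\ref{lem:node} bounds the same total by $Z(s)-(1-\rho)Z(0)$. Hence
\begin{equation}\label{eq:balance}
\eta M(s)+(1-\rho)Z(0)\le(C_0+1)Z(s).
\end{equation}
As $Z\le2$, $M(s)$ stays bounded when $s\to-\infty$. The rates $A_j'$ are bounded away from zero, so the set $\{t\le0:Z(t)>0\}$ has finite measure. Thus $Z(s)=0$ for some $s<0$. Then \eqref{eq:balance} gives $Z(0)=0$, a contradiction.
\end{proof}

\section{Tightness of the Condition}\label{sec:tight}

The spread allowed by Theorem~\ref{thm:stable} vanishes for long paths, even at a very small load. The next theorem shows that this is a property of FIFO networks and not of the proof.

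\begin{theorem}\label{thm:unstable}
For every $\rho_0\in(0,1)$ there is a constant $C$ with the following property. For every $\rho\in[\rho_0,1)$ and every integer $H\ge C$, there is an unstable network of rate-limited FIFO nodes, with periodic flows, at most $H$ hops per flow, load at most $\rho$ and spread at most $C(1-\rho)/H$.

More precisely, for any period $\tau>0$ and a latency $T$ equal to a network-dependent multiple of $\tau$, there is a trace in which:
\begin{enumerate}
\item every flow emits one packet at each of the times $\tau,2\tau,\dots$;
\item every flow with more than one hop has packets of constant length;
\item every node transmits packets one at a time, at a finite line rate;
\item for some $\varepsilon>0$, infinitely many packets have a delay of at least $\varepsilon$ times their emission time.
\end{enumerate}
\end{theorem}

The main step is a fluid trace, in which nodes have no latency.

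\begin{proposition}\label{pro:fluid}
For every $\rho_0\in(0,1)$ there is $C$ such that, for $\rho\in[\rho_0,1)$ and integers $H\ge C$, some network with at most $H$ hops and load at most $\rho$ has a fluid trace on $[0,\infty)$, with $\delta\le C(1-\rho)/H$, that has the following properties.
\begin{enumerate}
\item All $A_{f,h}(0)$ are zero. Every node $j$ has an increasing Lipschitz bijection $\varphi_j$ of $[0,\infty)$, with $\varphi_j(t)\ge t$, such that \eqref{eq:fifo} holds for all $t\ge0$.
\item Every flow $f$ with more than one hop has the constant source rate $r_f$, and every node carries a single-hop flow.
\item For some node $j$ and some $\varepsilon>0$, $\varphi_j(t)\ge(1+\varepsilon)t$ on arbitrarily long intervals.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:fluid} gives the proof. It prescribes the delays first and computes the sources afterwards. At each node, the single-hop flow supplies the difference between the input that the prescribed delay requires and the input of the multi-hop flows. This difference must be almost constant. While a node is backlogged, its multi-hop flows must therefore add up to an almost constant level above their long-run rate. At other times they must not exceed this level by much.

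We obtain this with pulses on a logarithmic time axis. Each multi-hop flow is gradually compressed into pulses, travels in this shape, and is gradually restored to a constant rate. At a node, the rising edge of one flow is aligned with the falling edge of another, so that their sum is flat. The difficulty is that FIFO gives the same delay to all flows present at the same time, whereas the two edges need different delays to keep their shapes. We resolve it with two families of pulses whose needs are complementary.

The next lemma converts the fluid trace into packets.

\begin{lemma}\label{lem:packets}
Consider a fluid trace with load at most $1$ that satisfies item 1 of Proposition~\ref{pro:fluid}. Let $\Gamma\ge1$ be a Lipschitz constant of all $\varphi_j$, and let $\tau>0$. Let each flow emit at time $k\tau$, $k\ge1$, one packet whose length is the amount of fluid it emits during $((k-1)\tau,k\tau]$.

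Then there is a packet trace that satisfies (N1)--(N3) with $T=(H\Gamma^H+1)\tau$. In this trace, nodes transmit packets one at a time at a finite line rate, and a packet that arrives at node $j$ at time $t$ leaves no earlier than $\varphi_j(t)$.
\end{lemma}
Appendix~\ref{app:packets} gives the proof.

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Apply Lemma~\ref{lem:packets} to the trace of Proposition~\ref{pro:fluid}. By (F1), the packet lengths of flow $f$ lie in $[r_f\tau/(1+\delta),r_f\tau]$. They are constant for multi-hop flows. At the node given by item 3 of the proposition, infinitely many packets of the single-hop flow are emitted at times $t$ with $\varphi_j(t)-t\ge\varepsilon t$.
\end{proof}

As usual in network calculus, the worst case here ranges over all node behaviors that the model allows. The packet trace uses this freedom: nodes spend part of their latency to follow the fluid trace. We do not prove Theorem~\ref{thm:unstable} for exactly work-conserving packet links.

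\section{Comparison of the Two Bounds}\label{sec:compare}

Since $\ln(1/\rho)\ge1-\rho$, the two theorems give the order of the critical spread in both parameters.

\begin{corollary}\label{cor:order}
Let $\rho_0\in(0,1)$ and let $C$ be as in Theorem~\ref{thm:unstable}. For all $\rho\in[\rho_0,1)$ and $H\ge C$,
\[
\frac{2\sqrt3\,(1-\rho)}{H+1}\le\delta^*(H,\rho)\le\frac{C\,(1-\rho)}{H}.
\]
\end{corollary}

Without a limit on the number of hops, constant packet lengths are the only safe case.

\begin{corollary}\label{cor:pad}
For every $\delta>0$ and $\rho\in(0,1)$, there is an unstable network of rate-limited FIFO nodes with periodic flows, spread at most $\delta$ and load at most $\rho$. The same network, with the same latency, is stable if every packet is padded to the maximum length of its flow.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:unstable} with $\rho_0=\rho$ and $H\ge\max(C,C/\delta)$. Padding makes the spread zero and leaves the load unchanged, so Theorem~\ref{thm:stable} applies.
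\end{proof}

Consequently, an analysis of periodic flows that explores only traces with maximum-length packets can report a finite worst-case delay when the true one is infinite.

\section{Numerical Illustration}\label{sec:num}

For $\delta>0$, Theorem~\ref{thm:stable} guarantees stability up to the load $\exp\big(-\delta(H+1)/(2\sqrt3)\big)$. Table~\ref{tab:num} compares this value with $1/(H-1)$. The latter condition needs neither a minimum source rate nor (N3), and it comes with an explicit delay bound, so the two conditions complement each other.

\begin{table}[h]
\centering
\caption{Loads that guarantee stability in every topology (rounded down).}
\label{tab:num}
\begin{tabular}{|l|c|c|c|}
\hline
 & $H=4$ & $H=7$ & $H=20$\\ \hline
$1/(H-1)$, from \cite{charny} & 0.333 & 0.166 & 0.052\\ \hline
Theorem~\ref{thm:stable}, $\delta=0.5$ & 0.485 & 0.315 & 0.048\\
Theorem~\ref{thm:stable}, $\delta=0.25$ & 0.697 & 0.561 & 0.219\\
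Theorem~\ref{thm:stable}, $\delta=0.1$ & 0.865 & 0.793 & 0.545\\
Theorem~\ref{thm:stable}, $\delta=0.01$ & 0.985 & 0.977 & 0.941\\ \hline
\end{tabular}
\end{table}

For example, consider periodic flows with lengths between $1200$ and $1500$ bytes and at most $7$ hops. Every such network is stable at a load of $56\%$, whereas $1/(H-1)$ is below $17\%$. A source can always meet a given spread by padding short packets and sending dummy packets in place of missing ones. This does not increase its reserved rate, although it uses bandwidth that other classes could otherwise reclaim.

\section{Conclusion}\label{sec:concl}

For periodic flows and rate-limited FIFO nodes, the variation of packet lengths that every $H$-hop network tolerates is of order $(1-\rho)/H$, when $H$ is large and $\rho$ is bounded away from zero. Under the explicit condition \eqref{eq:cond}, constraints at the sources are enough for stability, and no per-flow re-shaping is needed for this purpose.

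Three questions remain open. First, Theorem~\ref{thm:stable} rests on a compactness argument and gives no numerical delay bound. Second, our constant $C$ is very large, and we determine neither the best constant nor the behavior as $\rho\to0$. Third, we do not know whether the packet-level instability persists on exactly work-conserving links.

\appendices

\section{Proofs for the Stability Condition}

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

\textbf{Step 1: choice of traces.} Packets of one flow stay in order. By \eqref{eq:source}, a packet of flow $f$ that has been in the network for a time $d$ is followed by at least $r_fd/(1+\delta)-b$ bits that are also in the network. A uniform bound on $Z$ would thus give stability, so $Z$ is unbounded over the set of traces. By \eqref{eq:source}, it is bounded on bounded time intervals. We can therefore choose traces and times $t_k$ such that $Z_k:=Z(t_k)\to\infty$ and $Z(t)\le2Z_k$ for $t\le t_k$.

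Extend each trace to negative times by $A_{f,h}(t)=r_ft$. Since $\rho_j\le1$, conditions \eqref{eq:source}, (N2) and (N3) still hold.

By (N1), the packets that entered node $j$ before $t$ and those that left it before $t'$ form nested sets. The differences $A_{f,h}(t')-A_{f,h-1}(t)$, over the flows $f$ for which $j$ is the $h$-th node, are therefore all nonnegative or all nonpositive. This also holds if $t$ or $t'$ is negative. Hence
\begin{equation}\label{eq:nested}
|A_{f,h}(t')-A_{f,h-1}(t)|\le|D_j(t')-A_j(t)|.
\end{equation}

\textbf{Step 2: the limit.} In the $k$-th trace, replace $A_{f,h}$ by
\[
t\mapsto\frac{A_{f,h}(t_k+Z_kt)-A_{f,0}(t_k)}{Z_k},\qquad t\le0 .
\]
This replaces $b$ and $T$ by $b/Z_k$ and $T/Z_k$. The new functions are nondecreasing and take values in $[-1,0]$ at $t=0$. Their increments over $[s,t]$ are at most $(t-s)\max_jR_j+o(1)$. By the Arzel\`a--Ascoli argument, a subsequence converges uniformly on compact sets to Lipschitz functions. The limit satisfies (F1), $D_j'\le R_j$, $Z\le2$ and $Z(0)=1$. It also satisfies \eqref{eq:nested}, hence (F3).

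To complete (F2), assume that $Q_j\ge\varepsilon>0$ on $[s_1,s_2]$ in the limit. In the $k$-th rescaled trace, (N2) gives $s\le s_2$ with
\[
D_j(s_2)\ge A_j(s)+R_j(s_2-s)-o(1).
\]
If $s\ge s_1$, then $A_j(s)\ge D_j(s)+\varepsilon-o(1)$, which contradicts (N3) for large $k$. So $s<s_1$, and (N3) gives $A_j(s)\ge D_j(s)\ge D_j(s_1)-R_j(s_1-s)-o(1)$. In the limit, $D_j(s_2)-D_j(s_1)\ge R_j(s_2-s_1)$, as required.

\textbf{Step 3: regularity.} Equation \eqref{eq:phi} follows from (F2) and from the fact that $Q_j'=0$ almost everywhere on $\{Q_j=0\}$. Thus $\varphi_j$ is nondecreasing and Lipschitz. Its range contains $(-\infty,0]$, because $t\le\varphi_j(t)\le t+2/R_j$.

Let $\varphi_j(t)\le0$. For $t\le t'<\varphi_j(t)$,
\[
D_j(t')\le D_j(t)+R_j(t'-t)<A_j(t)\le A_j(t').
\]
The node is thus backlogged on $[t,\varphi_j(t))$, and $D_j(\varphi_j(t))=A_j(t)$. Now (F3) gives \eqref{eq:fifo}.

Let $\Gamma$ be a Lipschitz constant of $\varphi_j$. If the difference quotients of $A_{f,h-1}$ are at least $a>0$, then by \eqref{eq:fifo} those of $A_{f,h}$ are at least $a/\Gamma$. By induction from (F1), all $A_{f,h}$ are bi-Lipschitz. By \eqref{eq:phi}, so are all $\varphi_j$. \hfill$\square$

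\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

Since $2H+1<2(H+1)$, the definition of $\lambda$ and \eqref{eq:cond} give
\[
\eta>\lambda\ln\frac1\rho-\frac{\lambda^2(H+1)^2}{6}-\frac{\delta^2}8
=\frac{3\ln^2(1/\rho)}{2(H+1)^2}-\frac{\delta^2}8\ge0 .
\]
The case $k=0$ is trivial. For $k\ge1$, let $x_h=z_{h-1}/z_h$. The sum of the costs is
\[
S=\sum_{h=1}^k(x_h-1)+\kappa z_k-\kappa z_0+\lambda\sum_{h=1}^k\ln z_h+\lambda k\ln\frac1\rho .
\]
From $y\ge1+\ln y$ and $z_0\ge1$, we obtain
\[
\kappa z_k\ge1+\ln(\kappa z_0)-\sum_{h=1}^k\ln x_h,\qquad
\sum_{h=1}^k\ln z_h\ge-\sum_{h=1}^k(k-h+1)\ln x_h .
\]
With $\mu_h=1+\lambda(k-h+1)$ and $y=\kappa z_0$, it follows that
\begin{equation}\label{eq:S}
S\ge\sum_{h=1}^k\big(x_h-1-\mu_h\ln x_h\big)-(y-1-\ln y)+\lambda k\ln\frac1\rho .
\end{equation}
For $\mu\ge1$, the minimum of $x-1-\mu\ln x$ over $x>0$ is $\mu-1-\mu\ln\mu\ge-(\mu-1)^2/2$. The sum in \eqref{eq:S} is therefore at least
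\[
-\frac{\lambda^2}2\sum_{i=1}^ki^2\ge-k\,\frac{\lambda^2(H+1)(2H+1)}{12}.
\]
If $y\ge1$, then $y-1\le\delta/2$ and $y-1-\ln y\le(y-1)^2/2\le\delta^2/8$. If $y<1$, then $-\delta/2\le\ln\kappa\le\ln y<0$ and $y-1-\ln y\le(\ln y)^2/2\le\delta^2/8$. Since $k\ge1$, \eqref{eq:S} gives $S\ge k\eta$. \hfill$\square$

\section{Proofs for Tightness}

\subsection{Shapes and Node Templates}\label{app:templates}

This subsection prepares the proof of Proposition~\ref{pro:fluid}. Fix an integer $P\ge8$ and a rational $\Lambda\in(0,P]$, and let
\[
q=3P^2,\qquad r=1+\Lambda/P .
\]
Constants in $O(\cdot)$ depend on $P$ only.

\emph{Pulses.} Fix once and for all a smooth nondecreasing function $\psi$ with $\psi(x)=0$ for $x\le-1/4$ and $\psi(x)=1$ for $x\ge1/4$. For integers $k<k'<k+q$, the pulse on $[k,k']$ is the $q$-periodic function
\[
\pi_{k,k'}(x)=\sum_{i\in\mathbb Z}\big(\psi(x-k-iq)-\psi(x-k'-iq)\big).
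\]
Pulses on adjacent intervals add up to the pulse on their union, and $\sum_{k=0}^{q-1}\pi_{k,k+1}=1$. Hence a sum of pulses on intervals that do not overlap modulo $q$ is at most $1$. It equals $1$ at every point whose distance from the uncovered part is at least $1/4$.

Define one family with a wide pulse and one with narrow pulses:
\[
\beta_X=\pi_{0,3P},\qquad \beta_Y=\sum_{k=1}^{3P}\pi_{kP-1,kP},\qquad X=1+\Lambda\beta_X,\qquad Y=1+\Lambda\beta_Y .
\]
The function $Y$ has period $P$. It falls at $0$ and rises at $P-1$. Both $\beta_X$ and $\beta_Y$ consist of $3P$ unit pulses. So, for $U\in\{X,Y\}$, the mean of $U$ is $r$ and
\begin{equation}\label{eq:tile}
\sum_{\zeta=0}^{q-1}U(x-\zeta)=qr .
\end{equation}

\emph{Stages.} A flow of family $U$ will go through three \emph{stages}: $U^+$ (compression), $U^0$ (travel) and $U^-$ (restoration). For $u\in[0,1]$, their \emph{shapes} are
\[
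p_{U^0}(u,x)=U(x),\qquad p_{U^+}(u,x)=p_{U^-}(u,x)=(1-u)r+uU(x).
\]
All shapes are at least $1$. The parameter $u$ will decrease in stage $U^-$ and increase in the other two. Accordingly, let $\epsilon_\sigma=-1$ for $\sigma=U^-$, and $\epsilon_\sigma=1$ otherwise.

\emph{Templates.} A \emph{template} $\nu$ describes one kind of node. It consists of:
\begin{itemize}
\item a list of \emph{slots} $(\sigma_l,\zeta_l)$, $l=1,\dots,d_\nu$, each made of a stage and an integer shift, with repetitions allowed;
\item a number $\ell_\nu$, called its \emph{level};
\item a smooth \emph{profile} $F_\nu(u,x)\ge0$, $q$-periodic in $x$.
\end{itemize}
The profile will determine the delay at the node. For a finite set of templates, the total profile seen by stage $\sigma$ is
\begin{equation}\label{eq:v}
v_\sigma(u,x)=\sum_\nu\ \sum_{l:\,\sigma_l=\sigma}F_\nu(u,x+\zeta_l).
\end{equation}

\begin{lemma}\label{lem:templates}
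There are $O(1)$ templates, each with at most $4q$ slots, and rational numbers $\omega_\sigma=O(1)$ such that:
\begin{itemize}
\item[(B1)] for every template, $\sum_lp_{\sigma_l}(u,x-\zeta_l)\le\ell_\nu$, with equality wherever $F_\nu(u,x)>0$;
\item[(B2)] for every template, $\ell_\nu\ge d_\nu(1+\Lambda/2)$ and $\ell_\nu=O(1)$;
\item[(B3)] for every stage, $\epsilon_\sigma\,\partial_up_\sigma+\partial_x\big((v_\sigma-\omega_\sigma)p_\sigma\big)=0$;
\item[(B4)] the functions $F_\nu$ and $p_\sigma-1$, and their partial derivatives up to order two, are $O(\Lambda)$.
\end{itemize}
Moreover, some profile is independent of $u$ and is not identically zero.
\end{lemma}

Property (B1) says that the input of a node is flat and maximal while the node delays traffic. Property (B3) is a conservation law. It says that the delays carry a flow through the prescribed shapes, in a frame that moves at speed $\omega_\sigma$.

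\begin{proof}
Let $a=q^3\Lambda$ and
\[
g(\beta)=\frac{(1+\Lambda)\beta}{1+\Lambda\beta},\qquad \gu(x)=g(\psi(x)),\qquad \gd(x)=g(1-\psi(x)).
\]
The function $g$ increases from $g(0)=0$ to $g(1)=1$. Define
\[
\Phi(x)=\gu(x)\big(1-\gd(x)\big)\cdot\gd(x-P+1)\big(1-\gu(x-P+1)\big).
\]
The functions $\gu\gd$ and $(1-\gu)(1-\gd)$ vanish outside $[-\frac14,\frac14]$. The function $\Phi$ takes values in $[0,1]$, vanishes outside $[-\frac14,P-\frac34]$ and equals $1$ on $[\frac14,P-\frac54]$. We extend these three functions $q$-periodically. For $U\in\{X,Y\}$, let
\[
V_U(u,x)=-\frac1{p_{U^+}(u,x)}\int_0^x\big(U(x')-r\big)\dd x' .
\]
This function is $q$-periodic in $x$, and $|V_U|\le q\Lambda$.

The templates are as follows.
\begin{itemize}
\item[(T1)] Slots $(X^0,0)$ and $(X^0,-3P)$; level $2+\Lambda$; profile $3Pa\,\gu\gd$.
\item[(T2)] For each $k=0,\dots,3P-1$: slots $(Y^0,kP)$ and $(Y^0,kP+1)$; level $2+\Lambda$; profile $a(1-\gu)(1-\gd)$.
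\item[(T3)] For each $k=0,\dots,3P-1$: slots $(X^0,0)$, $(X^0,-2P-1)$ and $(Y^0,kP)$; level $3+2\Lambda$; profile $a\Phi$.
\item[(T4)] For each $U\in\{X,Y\}$, each sign $\pm$ and each $k=0,\dots,q-1$: two slots $(U^\pm,0)$, the slots $(U^+,\zeta)$ and $(U^-,\zeta)$ for $\zeta=1,\dots,q-1$, and $2q$ slots $(X^0,k-P-1)$; level $2qr+2q(1+\Lambda)$; profile $\pi_{k,k+1}\cdot(q\Lambda\pm V_U/2)$.
\item[(T5)] One slot $(X^0,0)$; level $1+\Lambda$; the profile is defined below and vanishes outside $[\frac14,3P-\frac14]$, modulo $q$.
\end{itemize}
Property (B2) is immediate.

\emph{Property (B1).} In (T1), the shapes add up to $2+\Lambda\pi_{-3P,3P}$. In (T2), they add up to $2+\Lambda\sum_{i=1}^{3P}\pi_{iP-1,iP+1}$. Both sums are at most $2+\Lambda$, with equality on $[-\frac14,\frac14]$. In (T3), they add up to
\[
3+\Lambda\,\pi_{-2P-1,3P}+\Lambda\,(\pi_{0,P-1}+\beta_Y).
\]
The two functions multiplied by $\Lambda$ are at most $1$, and both equal $1$ on $[-\frac14,P-\frac34]$. In (T4), the first $2q$ shapes add up to $2qr$ by \eqref{eq:tile}. Each of the others is $X(x-k+P+1)$, which is at most $1+\Lambda$, with equality where $\pi_{k,k+1}(x)>0$. In (T5), $X\le1+\Lambda$, with equality on $[\frac14,3P-\frac14]$.

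\emph{Property (B3) for $U^\pm$.} The slots with shift $0$ contribute $2q\Lambda\pm V_U$ to \eqref{eq:v}, because the unit pulses add up to $1$. A slot with a nonzero shift occurs in the templates of both signs, so the terms in $V_U$ cancel and it contributes $2q\Lambda$. Thus $v_{U^\pm}=2q^2\Lambda\pm V_U$. Take $\omega_{U^\pm}=2q^2\Lambda$. Then (B3) follows from $\partial_up_{U^\pm}=U-r=-\partial_x(V_Up_{U^\pm})$.

\emph{Property (B3) for $Y^0$.} Only (T2) and (T3) contribute, and their total has period $P$. On the falling edge $[-\frac14,\frac14]$, it is
\[
a(1-\gu)(1-\gd)+a\gu(1-\gd)=a(1-\gd).
\]
On the rising edge around $P-1$, with argument $x-P+1$, it is
\[
a(1-\gu)(1-\gd)+a\gd(1-\gu)=a(1-\gu).
\]
It equals $a$ between these edges and $0$ on top of the pulses. Hence $v_{Y^0}=a(1-g(\beta_Y))$, and
\[
v_{Y^0}\,Y=a(1-\beta_Y)=q^3(1+\Lambda-Y).
\]
With $\omega_{Y^0}=-q^3$, the product $(v_{Y^0}-\omega_{Y^0})Y$ is constant, which is (B3).

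\emph{Property (B3) for $X^0$.} Templates (T1), (T3) and (T4) contribute
\[
\tilde v(x)=3Pa\Big[(\gu\gd)(x)+(\gu\gd)(x-3P)+\Phi(x)+\Phi(x-2P-1)\Big]+8a\,\pi_{P+1,P+2}(x).
\]
The last term comes from (T4). There are two families, $q$ values of $k$ and $2q$ slots, and for each of them the two signs add up to $2q\Lambda\,\pi_{P+1,P+2}$.

On the rising edge of $X$, the bracket equals $\gu\gd+\gu(1-\gd)=\gu$. On the falling edge, with argument $x-3P$, it equals $\gu\gd+\gd(1-\gu)=\gd$. It vanishes outside $[-\frac14,3P+\frac14]$, modulo $q$. So $\tilde v=3Pa\,g(\beta_X)$ outside the plateau $[\frac14,3P-\frac14]$.

On the plateau, only $\Phi(x)$, $\pi_{P+1,P+2}(x)$ and $\Phi(x-2P-1)$ can be nonzero. Their supports are disjoint and $8\le3P$, so $\tilde v\le3Pa=3Pa\,g(\beta_X)$ there. We define the profile of (T5) as $3Pa\,g(\beta_X)-\tilde v$. It is smooth, nonnegative and zero outside the plateau. Then $v_{X^0}=3Pa\,g(\beta_X)$, and
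\[
v_{X^0}\,X=3Pa(1+\Lambda)\beta_X=3Pq^3(1+\Lambda)(X-1).
\]
Thus (B3) holds with $\omega_{X^0}=3Pq^3(1+\Lambda)$.

Finally, (B4) follows from the formulas, since $a$ and $U-r$ are $O(\Lambda)$, the derivatives of $g$ on $[0,1]$ are $O(1)$, and $p_\sigma\ge1$. The profile of (T3) is independent of $u$ and is not zero.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:fluid}}\label{app:fluid}

Let $P=\lceil8/\rho_0\rceil$. Choose a rational $\Lambda$ with
\begin{equation}\label{eq:Lambda}
P(1-\rho)\le\Lambda\le\min\{P,\,2P(1-\rho)\},
\end{equation}
and take the templates of Lemma~\ref{lem:templates}. Their total number of slots, $d=\sum_\nu d_\nu$, depends on $P$ only. Let $n=\lfloor H/d\rfloor$. By choosing $C$ large, we may assume that $n$ exceeds any given constant that depends on $P$ only.

\textbf{Step 1: the network.} Choose an integer $N\ge1$ such that all $\omega_\sigma/n$ are multiples of $1/N$. Let $\Theta$ be the finite group of multiples of $1/N$ modulo $q$. There is one multi-hop flow for each family $U$, each initial offset in $\Theta$ and each \emph{copy number} modulo $4q$. Its source has the constant rate $r$.

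The path of such a flow has $3n$ \emph{segments}, in this order:
\[
(U^+,1),\dots,(U^+,n),\quad(U^0,1),\dots,(U^0,n),\quad(U^-,n),\dots,(U^-,1).
\]
Its \emph{offset} is constant within a segment and increases by $\omega_\sigma/n$ at the end of each segment of stage $\sigma$. For a given segment and copy number, every offset in $\Theta$ therefore belongs to exactly one flow.

There is one node $j=(\nu,i,\theta,m)$ for each template $\nu$, each $i\in\{1,\dots,n\}$, each $\theta\in\Theta$ and each $m$ modulo $4q$. Its rate is $R_j=\ell_\nu+d_\nu$. Its $l$-th slot is occupied by the flow with copy number $m+l$ whose offset in segment $(\sigma_l,i)$ is $\theta+\zeta_l$. This flow visits $j$ in that segment. Within a segment, nodes are visited in any fixed order.

The slots of one node have distinct copy numbers, so no flow visits a node twice. In a segment of stage $\sigma$, a flow visits exactly one node for each slot of stage $\sigma$ in each template. Paths thus have at most $nd\le H$ nodes. Each node also carries one single-hop flow, specified in Step 4.

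\textbf{Step 2: the delays.} For $j=(\nu,i,\theta,m)$, define
\[
w_j(x)=\frac1nF_\nu\Big(\frac in,x-\theta\Big),\qquad
\varphi_j(t)=t\exp\Big(\frac{w_j(n\ln t)}n\Big)\ \text{ for }t>0,
\]
and $\varphi_j(0)=0$. In the logarithmic time $x=n\ln t$, the map $\varphi_j$ is $x\mapsto x+w_j(x)$. By (B4),
\begin{equation}\label{eq:dphi}
\varphi_j'(t)=e^{w_j(x)/n}\big(1+w_j'(x)\big)=1+O(\Lambda/n).
\end{equation}
So $\varphi_j$ is a bi-Lipschitz bijection of $[0,\infty)$, and $\varphi_j(t)\ge t$. We define the functions $A_{f,h}$ from the sources by \eqref{eq:fifo}, hop by hop. The maps $\varphi_j$ are given in advance, so this definition is not circular.

\textbf{Step 3: rates of the multi-hop flows.} We claim that, for all $t>0$, the flow in slot $l$ of node $(\nu,i,\theta,m)$ arrives at that node at rate
\begin{equation}\label{eq:rate}
p_{\sigma_l}\big(i/n,\;n\ln t-\theta-\zeta_l\big)+O(\Lambda/n).
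\end{equation}
This is the usual first-order error estimate for a splitting scheme, applied to (B3).

Follow one bit. Let $x$ be its current logarithmic time, let $\xi$ be $x$ minus the current offset, and let $y$ be the logarithm of the rate of the flow when the bit passes. Node $j$ adds $w_j(x)=O(\Lambda/n)$ to $x$. It divides the rate by $\varphi_j'$, so by \eqref{eq:dphi} it adds $-w_j'(x)+O(\Lambda/n^2)$ to $y$.

Over segment $(\sigma,i)$, let $u$ move between $(i-1)/n$ and $i/n$ in the direction $\epsilon_\sigma$. Let $\theta'$ be the offset of the flow in this segment. By Step 1 and \eqref{eq:v}, the functions $w_j(x)$ of the $O(1)$ nodes of the segment add up to $v_\sigma(i/n,x-\theta')/n$. By (B4), the changes over the segment are therefore
\[
\Delta u=\frac{\epsilon_\sigma}n,\qquad
\Delta\xi=\frac{v_\sigma-\omega_\sigma}n+O\Big(\frac\Lambda{n^2}\Big),\qquad
\Delta y=-\frac{\partial_xv_\sigma}n+O\Big(\frac\Lambda{n^2}\Big),
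\]
where functions are evaluated at the initial value of $(u,\xi)$. The first and second derivatives of $\ln p_\sigma$ are $O(\Lambda)$. Taylor's formula and (B3) then give
\[
\Delta\ln p_\sigma(u,\xi)
=\frac{\epsilon_\sigma\partial_up_\sigma+(v_\sigma-\omega_\sigma)\partial_xp_\sigma}{n\,p_\sigma}+O\Big(\frac\Lambda{n^2}\Big)
=-\frac{\partial_xv_\sigma}n+O\Big(\frac\Lambda{n^2}\Big).
\]
Thus $y-\ln p_\sigma(u,\xi)$ changes by $O(\Lambda/n^2)$ per segment. It is zero at the source, where $p_{U^+}(0,\cdot)=r$, and the shapes agree at the junctions between stages. It is therefore $O(\Lambda/n)$ at the start of each of the $3n$ segments. Within a segment, $y$ and $\ln p_\sigma$ vary by $O(\Lambda/n)$. Since $p_\sigma=O(1)$, this proves \eqref{eq:rate}.

\textbf{Step 4: the single-hop flows.} Let $a_j(t)$ be the total arrival rate of the multi-hop flows at node $j$, and let $\nu$ be its template. By \eqref{eq:rate} and (B1), $a_j(t)\le\ell_\nu+O(\Lambda/n)$ for all $t>0$. When $\varphi_j(t)>t$, the profile is positive, so $a_j(t)=\ell_\nu+O(\Lambda/n)$.

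Recall that $R_j=\ell_\nu+d_\nu$. By \eqref{eq:dphi}, there is a constant $C_1$, depending on $P$ only, such that with $\mu=C_1\Lambda/n$,
\begin{align*}
R_j\varphi_j'(t)-a_j(t)&\ge d_\nu(1-\mu)\quad\text{for all }t>0,\\
R_j\varphi_j'(t)-a_j(t)&\le d_\nu(1+\mu)\quad\text{when }\varphi_j(t)>t .
\end{align*}
We assume $n\ge2C_1P$, so that $\mu\le\Lambda/(2P)\le1/2$. The single-hop flow of node $j$ has reserved rate $d_\nu(1+\mu)$, and its source rate at time $t$ is
\[
\min\big\{d_\nu(1+\mu),\;R_j\varphi_j'(t)-a_j(t)\big\}\in[d_\nu(1-\mu),\,d_\nu(1+\mu)] .
\]
The total input then satisfies
\begin{equation}\label{eq:total}
A_j'(t)\le R_j\varphi_j'(t),\quad\text{with equality when }\varphi_j(t)>t .
\end{equation}

\textbf{Step 5: verification.} All $A_{f,h}$ are bi-Lipschitz, $A_{f,h}\le A_{f,h-1}$, and $D_j=A_j\circ\varphi_j^{-1}$. This gives (F3). With $t=\varphi_j^{-1}(t')$, we have $D_j'(t')=A_j'(t)/\varphi_j'(t)$, and $Q_j(t')>0$ exactly when $\varphi_j(t)>t$. So \eqref{eq:total} gives (F2). Property (F1) holds with
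\[
\delta=\frac{2\mu}{1-\mu}\le4\mu\le\frac{8C_1P(1-\rho)}n\le\frac{16\,C_1Pd\,(1-\rho)}H,
\]
by \eqref{eq:Lambda} and $n\ge H/(2d)$.

Since $1+\mu\le r$, the reserved rates at node $j$ add up to at most $2d_\nu r$. By (B2), $R_j\ge2d_\nu(1+\Lambda/4)$. Hence
\[
\rho_j\le\frac{1+\Lambda/P}{1+\Lambda/4}\le\rho .
\]
The last inequality holds because $\rho/4\ge2/P$, so that $\Lambda(\rho/4-1/P)\ge\Lambda/P\ge1-\rho$.

Items 1 and 2 hold by construction. For item 3, take a node $j$ with $w_j$ not identically zero. Then $w_j\ge w_0>0$ on some interval of $x$ and on its translates by multiples of $q$. In real time, these translates are intervals of unbounded length, on which $\varphi_j(t)\ge e^{w_0/n}t$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:packets}}\label{app:packets}

\textbf{Step 1: construction.} Write $\hat A_j$ and $\hat D_j$ for the fluid input and output of node $j$. The \emph{nominal} arrival and departure times of a packet are those of its last bit in the fluid trace. Let
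\[
E=H\Gamma^H\tau,\qquad T=E+\tau,\qquad c=\frac T\tau\max_jR_j .
\]
A packet that arrives at node $j$ at time $t$ is held until $\varphi_j(t)$. It is then \emph{released} to a FIFO transmitter of line rate $c$, and packets released together keep their order. Since $\varphi_j$ is increasing, (N1) holds. No packet is ever ahead of its nominal times.

\textbf{Step 2: lateness.} Suppose that a packet has spent at most $\tau$ in each transmitter so far. Each node multiplies its lateness by at most $\Gamma$ and adds at most $\tau$. Its release from a node is thus at most $E$ after its nominal departure from that node. The same holds for its departure, if this last stay also lasts at most $\tau$.

Consider the packets whose nominal departures from $j$ lie in a closed interval of duration $u$. Except for the first one of each flow, they consist of fluid that leaves $j$ during this interval. Also $\sum_{f\ni j}r_f\tau\le R_j\tau$. Their total length is therefore at most
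\begin{equation}\label{eq:burst}
R_j(u+\tau).
\end{equation}

Assume that some stay in a transmitter exceeds $\tau$, and take one with the earliest release time $t$, at node $j$. Every packet released at $j$ by time $t$ began its earlier stays before $t$, so these lasted at most $\tau$. Let $s$ be the start of the current busy period of the transmitter. By \eqref{eq:burst}, at most $R_j(t-s+T)$ bits are released during $[s,t]$. The packet thus leaves by
\[
s+R_j(t-s+T)/c\le t+\tau,
\]
a contradiction. Hence every departure is late by at least $0$ and at most $E$.

\textbf{Step 3: verification.} Condition (N3) follows from Step 2 and \eqref{eq:burst}. For $t\le E$, (N2) holds with $s=0$. For $t>E$, let $s$ be the largest fixed point of $\varphi_j$ in $[0,t-E]$.

A packet that arrives at $j$ before $s$ has a nominal arrival before $s$, hence a nominal departure before $s$. It leaves before $s+E\le t$. Therefore $D_j(t)\ge A_j(s)$.

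The fluid node is empty at $s$ and backlogged on $(s,t-E]$, so $\hat D_j(t-E)=\hat A_j(s)+R_j(t-E-s)$. Every packet with a nominal departure before $t-E$ has left before $t$. These packets contain all the fluid that has left by $t-E$, except at most one packet per flow. Since $A_j(s)\le\hat A_j(s)$,
\[
D_j(t)\ge\hat D_j(t-E)-R_j\tau\ge A_j(s)+R_j(t-s-T).
\]
The two lower bounds on $D_j(t)$ together give (N2). \hfill$\square$

\end{document}
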